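# Checking is as hard as learning: prior information in the KWIK framework

Claude

*Autonomous unpublished manuscript*

**Abstract** A KWIK (knows what it knows) learner must either predict accurately or abstain. Li, Littman, Walsh and Strehl asked whether an informative prior can reduce the number of abstentions while accuracy is preserved for every hypothesis. We show that it essentially cannot, for any class of linear functions on a symmetric convex input set. An algorithm that abstains $N$ times on a single target can be converted into one that abstains $\tilde O(N+1/\epsilon^2)$ times on all targets, with a constant-factor loss in accuracy. For linear regression in $n$ dimensions, every individual target costs $\tilde\Theta(n^2/\epsilon^2)$ abstentions. The same lower bound holds in reinforcement learning with a perfect but untrusted simulator. The cause is feedback from observations to inputs: when inputs are fixed in advance, a good prior lowers the cost to $\tilde O(n^{3/2}/\epsilon^2)$.

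**Keywords** Knows What It Knows (KWIK) · Prior information · Verification · Defensive forecasting · Linear regression · Exploration

## 1 Motivation

A KWIK learner (Li et al. 2011) answers each input with an accurate prediction or with "I don't know" ($\perp$). It receives a noisy observation only after a $\perp$. The number of $\perp$s measures how much experience it needs before it can be relied on, and this number controls the cost of exploration in reinforcement learning (RL).

A learner rarely starts from nothing. It may have a simulator, a pretrained model, or a belief that the target is sparse, and any of these may be wrong. The final open problem of Li et al. (2011) asks how to use such information safely. The learner should stay accurate whatever the target is, and should abstain much less when the prior is good.

There is reason to expect that this can be done, since checking an answer is usually cheaper than finding it. A conjectured distribution on $n$ outcomes can be checked with about $\sqrt n$ samples, whereas learning it takes about $n$. Similar savings are known for regression with a fixed design.

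Our main result is that these savings vanish in the KWIK protocol. Take any class of linear functions on a symmetric convex input set. The parameters may be dense, sparse, of low rank, or restricted in an arbitrary nonconvex way. Then *checking the easiest target is as hard as learning the hardest one*, up to logarithmic factors and the changes in accuracy and confidence stated in Theorem 1. No prior gives more than this saving, even a point mass on the truth. The proof is a reduction, so it also applies to classes whose KWIK complexity is unknown.

Section 2 illustrates the obstacle, and Sect. 3 gives definitions and discusses earlier work. Section 4 shows how to dispense with an adviser, and Sect. 5 uses this tool for the main theorem. Section 6 gives explicit bounds for regression, RL and bandits. Section 7 shows that priors can help when either feedback or convexity is removed. Section 8 lists open problems. The longer proofs are in the appendices.

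## 2 A thermostat example

The temperature of a room, relative to its set point, has mean $w\cdot v+cu$. The vector $v\in\mathbb R^d$ describes the weather, $u$ is the setting of a heater, and $(w,c)$ is unknown. A sensor reports a random sign with this mean. A blueprint states that the room is perfectly insulated and the heater is disconnected, so that $(w,c)=0$. The blueprint is correct, but the learner may not take it on trust.

Suppose first that the weather and the heater follow a fixed schedule. If the blueprint were wrong, days with similar conditions would tend to have similar readings. The learner can look for this effect in all pairs of days at once, and can confirm the blueprint long before it could estimate $w$.

Now attach an adaptive thermostat to the heater. The thermostat believes that $c=1$ and that $w$ is random. It computes its posterior mean $\hat w$ and sets $u=-\hat w\cdot v$. In the world that the thermostat believes in, each reading has conditional mean zero given the record so far. In the world of the blueprint, each reading also has mean zero. Both worlds produce fair coin flips, and the complete records have *the same distribution*.

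Whatever the learner predicts in one world, it must therefore predict in the other. In the thermostat's world it has to learn $w$ from scratch, so it pays for learning $w$ even when the blueprint is right.

This example has a spare input $u$ with which the environment cancels the signal. The work in the main theorem is to manufacture such an input for an arbitrary class.

## 3 Formal definitions and related frameworks

### 3.1 Learning and checking

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[-1,1]$. The environment fixes a target $h^*\in\mathcal H$. At each timestep $t=1,2,\ldots$:

- The environment chooses $x_t\in\mathcal X$. It may use the target, the transcript so far and its own randomness.
- The learner outputs a number $\hat y_t$ or $\perp$.
- After a $\perp$, both parties see $z_t\in\{-1,1\}$, whose conditional mean given the past is $h^*(x_t)$.

An observation in $[-1,1]$ can be rounded to a sign with the same mean, so our results also cover bounded additive noise. A learner is a rule that maps the transcript and current input to a distribution over answers. An algorithm with private coins takes this form after conditioning on the transcript. To avoid questions of measurability, we take all random choices to have countable support.

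**Definition 1** A learner is *$(\epsilon,\delta)$-sound* if, for every target in $\mathcal H$ and every environment, with probability at least $1-\delta$ all its predictions satisfy $|\hat y_t-h^*(x_t)|<\epsilon$.

**Definition 2** The *learning complexity* $B(\epsilon,\delta)$ is the least $B$ for which some learner, for every target and environment, with probability at least $1-\delta$ makes only $\epsilon$-accurate predictions and says $\perp$ at most $B$ times.

The *checking complexity* $N_{h_0}(\epsilon,\delta)$ of $h_0\in\mathcal H$ is the least $N$ for which some $(\epsilon,\delta)$-sound learner has the following property. In every environment whose target is $h_0$, it says $\perp$ at most $N$ times with probability at least $1-\delta$. Such a learner is a *checker* for $h_0$.

Clearly $N_{h_0}\le B$. A checker may be designed with full knowledge of $h_0$, and it may abstain forever on other targets.

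Checking is the least that a useful prior must allow. Suppose a sound learner exceeds $N$ abstentions with probability at most $\delta$ when the target is drawn from a prior and the environment is then chosen adversarially. By averaging, it is a checker with bound $N$ for some $h_0$. A lower bound on $\min_{h_0}N_{h_0}$ therefore applies to all priors.

The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

### 3.2 Connection to testing and confidence sets

With independent data, checking often beats learning. Examples include identity testing (Valiant and Valiant 2017) and PAC verification (Goldwasser et al. 2021). Closest to our question are honest confidence sets, which cover every parameter but shrink on favored ones (Li 1989; Baraud 2004; Robins and van der Vaart 2006; Nickl and van de Geer 2013). Section 7.1 adapts their method to KWIK learning.

For adaptive inputs, the standard confidence sets are those of Abbasi-Yadkori et al. (2011), and Flynn et al. (2023) give versions that can incorporate a prior. Lattimore (2023) shows, in continuous time, that the standard pointwise widths cannot be improved in general. Jin (2026) studies the minimax regret of linear bandits with adaptive action sets. These last two works concern the worst target in a specific class. Our lower bounds concern every target, and Theorem 1 allows arbitrary parameter sets.

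### 3.3 Connection to forecast testing

A forecaster who knows nothing about a sequence can still be calibrated on it (Foster and Vohra 1998). More generally, such a forecaster can pass any finite-horizon test that the true probabilities would pass (Sandroni 2003; Vovk and Shafer 2005). Lemma 1 below applies their argument, known as defensive forecasting, to learners that abstain.

That argument alone does not settle the question about priors. A checker tests one fixed hypothesis, and defensive forecasts need not agree with any hypothesis. Section 5 closes this gap. The thermostat itself is an old device, the self-tuning regulator of Åström and Wittenmark (1973).

## 4 Learning without an adviser

An *advised learner* receives a forecast $p_t\in[-1,1]$ along with each input. Soundness is defined as before, with the environment choosing the forecasts arbitrarily. Call an environment *honest* if each observation has conditional mean $p_t$. An honest environment need not have a target in $\mathcal H$. The learner is *$(N,\delta)$-fast* if, in every honest environment, it says $\perp$ at most $N$ times with probability at least $1-\delta$.

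**Lemma 1** *For any class $\mathcal H$, if an advised learner is $(\epsilon,\delta_1)$-sound and $(N,\delta_2)$-fast, then $B(\epsilon,\delta_1+\delta_2+\delta_3)\le N$ for every $\delta_3>0$.*

The idea is to invent forecasts that look honest to the learner. For a transcript $s$, let $\Phi(s)$ be the supremum, over honest continuations, of the probability that the total number of $\perp$s exceeds $N$. Given $s$ and a new input, let $F(p,m)$ be the expected next value of $\Phi$ when the forecast is $p$ and the observation, if requested, has mean $m$. This function is affine in $m$, so we can write

$$F(p,m)=F(p,p)+(m-p)D(p). \tag{1}$$

Algorithm 1 chooses $p$ so that $\Phi$ barely increases in expectation, whatever $m$ is. Appendix A gives the proof.

**Algorithm 1** `Self-Advice`

1. Fix a grid in $[-1,1]$ that contains $\pm1$ and has spacing at most $\eta=\delta_3/(N+1)$.
2. On each input, choose a forecast as follows.
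   - If $D(1)\ge0$, choose $1$.
   - Otherwise, if $D(-1)\le0$, choose $-1$.
   - Otherwise, find neighboring grid points $p<p'$ with $D(p)>0\ge D(p')$. Randomize between them so that $D$ has mean zero.
3. Pass the input and forecast to the advised learner, copy its answer, and forward any observation.

The lemma extends the thermostat example to nonlinear classes.

**Corollary 1** *For any class $\mathcal H$, let $\mathcal H^+$ consist of the functions*

$$f_{h,c}(x,u)=\tfrac13\big(h(x)+2cu\big),\qquad h\in\mathcal H,\quad |c|\le1,$$

*on $\mathcal X\times[-1,1]$. If some member of $\mathcal H^+$ has checking complexity $N$ at $(\epsilon,\delta)$, then $\mathcal H$ has $B(3\epsilon,3\delta)\le N$.*

*Proof* Let the member be $f_{h_0,c_0}$, and choose $c_1\in[-1,1]$ with $|c_1-c_0|=1$. We construct an advised learner. Given $(x,p)$, present $(x,u)$ to the checker, where

$$u=\frac{h_0(x)-p}{2(c_1-c_0)}.$$

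If the checker predicts $\hat y$, predict $3\hat y-2c_1u$. Otherwise abstain, observe $z$, and give the checker a sign with mean $(z+2c_1u)/3$.

When the target is $h$, the checker sees a run with target $f_{h,c_1}$, so the advised learner is $(3\epsilon,\delta)$-sound. In an honest environment the checker sees a run with target $f_{h_0,c_0}$, so the advised learner is $(N,\delta)$-fast. Apply Lemma 1. □

## 5 Checking linear functions

### 5.1 Problem formulation

**Problem 1** *Let $\mathcal X$ be a convex subset of a real vector space with $\mathcal X=-\mathcal X$. Let $\mathcal H$ be any set of linear functions that map $\mathcal X$ into $[-1,1]$.*

The dimension may be infinite, and nothing further is assumed about $\mathcal H$. Unlike Corollary 1, the next result has the same class on both sides.

**Theorem 1** *In Problem 1, fix any $h_0\in\mathcal H$, any $0<\epsilon\le1/12$ and any $0<\delta<1/36$. Let $\bar N=\max\{N_{h_0}(\epsilon,\delta),\,\epsilon^{-2}\}$. Then*

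$$B\big(12\epsilon,\,6\sqrt\delta\big)=O\!\left(\bar N\,\ln\bar N\,\ln\frac{\ln\bar N}{\delta}\right),$$

*where the implied constant is absolute.*

### 5.2 Solution

Let $\mathbf A$ be a checker for $h_0$ with bound $N=N_{h_0}(\epsilon,\delta)$. We turn it into an advised learner.

Given $(x,p)$, let $r=p-h_0(x)$ be the amount by which the forecast contradicts $h_0$. Suppose we had an *anchor*, meaning an input $\bar x$ at which $h^*-h_0$ has a known value $\rho$ comparable to $|r|$. If the forecast is right, then $h^*$ agrees with $h_0$ at $x-(r/\rho)\bar x$. We could show the checker this corrected input, and it would see nothing that contradicts $h_0$.

No such value is known in advance, and the learner cannot ask for an input to be repeated. However, an *average* of $M$ past inputs is itself an input. By linearity, its value is known to within about $M^{-1/2}$, even if the inputs were chosen adaptively. The checker receives at most $N$ labels, so it cannot notice errors much smaller than $N^{-1/2}$. An anchor therefore costs about $N$ abstentions, and we need one for each order of magnitude of $r$.

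Set

$$\tau=\bar N^{-1/2},\qquad J=\lceil\log_2(2/\tau)\rceil,\qquad M=\lceil 8\tau^{-2}\ln(2J/\delta)\rceil .$$

In Algorithm 2, to *give up* is to say $\perp$ forever.

**Algorithm 2** `Anchored Checking`

Start with empty pools numbered $0,\ldots,J-1$. On receiving $(x,p)$, set $r=p-h_0(x)$.

1. If $|r|\le\tau$, set $\tilde x=x/10$ and go to step 5.
2. Find $j$ with $2^j\tau<|r|\le2^{j+1}\tau$.
3. If pool $j$ has fewer than $M$ entries:
   - Say $\perp$, observe $z$, and add the pair $\operatorname{sgn}(r)\,(x,\ z-h_0(x))$ to the pool.
   - If the pool is now full, let $(\bar x_j,\rho_j)$ be its average, and give up if $\rho_j<2^{j-1}\tau$.
   - End the timestep.
4. Set $\tilde x=\big(x-(r/\rho_j)\bar x_j\big)/10$.
5. Present $\tilde x$ to $\mathbf A$.
   - If it predicts $\hat y$, predict $p+10(\hat y-h_0(\tilde x))$.
   - If it says $\perp$ for the $(N+1)$st time, give up.
   - Otherwise say $\perp$, observe $z$, and give $\mathbf A$ a sign with mean $h_0(\tilde x)+(z-p)/10$.

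Symmetry and convexity give $\bar x_j\in\mathcal X$. Since $|r/\rho_j|\le4$, we have $\tilde x\in\frac12\mathcal X$. Thus $\tilde x$ is a legal input, and the mean in step 5 lies in $[-0.7,0.7]$.

### 5.3 Analysis

Two lemmas, proved in Appendix B, describe the algorithm. The first holds because honest forecasts make the checker's labels follow $h_0$ exactly.

**Lemma 2** *Algorithm 2 is $(JM+N,\,2\delta)$-fast.*

The second holds because, under arbitrary forecasts, those labels follow $h^*$ almost exactly.

**Lemma 3** *Algorithm 2 is $(12\epsilon,\ \delta+\sqrt{2\delta})$-sound.*

*Proof of Theorem 1* Apply Lemma 1 to Algorithm 2 with $\delta_3=\delta$. The total failure probability is at most $4\delta+\sqrt{2\delta}\le6\sqrt\delta$, and $JM+N$ has the stated order. □

## 6 Case studies

We now take $\mathcal X$ to be the Euclidean unit ball in $\mathbb R^n$ and $\mathcal H=\{x\mapsto\theta\cdot x:\|\theta\|\le1\}$. This is the noisy linear regression problem of Li et al. (2011). Here an explicit environment gives lower bounds with no logarithmic loss. Throughout this section,

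$$n=d+1\ge2,\qquad 0<\epsilon\le\tfrac1{24},\qquad a=12\epsilon,\qquad L=\left\lfloor\frac{d^2}{1152\,\epsilon^2}\right\rfloor .$$

### 6.1 Noisy linear regression

Fix any $\theta_0$ in the unit ball. Choose an orthonormal basis $e,e_1,\ldots,e_d$ with $\theta_0=-\|\theta_0\|e$. For $\sigma,\omega\in\{-1,1\}^d$ and $\nu\in[-1,1]^d$, define

$$v_\sigma=\frac1{\sqrt d}\sum_i\sigma_ie_i,\qquad \theta_\sigma=\theta_0+\frac e2+av_\sigma,\qquad x(\omega,\nu)=\frac13\Big(v_\omega-\frac{2a\,(\omega\cdot\nu)}{d}\,e\Big).$$

Then $\|\theta_\sigma\|\le1$, $\|x(\omega,\nu)\|\le1/2$, and

$$(\theta_\sigma-\theta_0)\cdot x(\omega,\nu)=\frac{a}{3d}\,(\sigma-\nu)\cdot\omega. \tag{2}$$

In the *mixture*, the target is $\theta_\sigma$ for a uniformly random $\sigma$. Let $\mu$ denote the posterior mean of $\sigma$ given the labeled examples so far. It is a function of those examples, so it can be computed whatever the real target is.

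**Lemma 4** *Suppose inputs $x(\omega,\nu)$ are chosen from the transcript and independent randomness alone.*

1. *If $\nu=\mu$ at every step, the transcript has the same law under the mixture as under $\theta_0$.*
2. *Under the mixture, for a run stopped after at most $L$ observations, $\mathbf E\|\mu\|^2\le d/27$. With probability at least $5/6$, $\|\mu\|^2\le d/4$ throughout that run.*

The proof is in Appendix C. By (2) and the Cauchy–Schwarz inequality,

$$\|\mu\|^2\le d/4\quad\Longrightarrow\quad(\theta_\sigma-\theta_0)\cdot x(\sigma,\mu)\ge2\epsilon. \tag{3}$$

**Theorem 2** *For every $\theta_0$ there is an environment with target $\theta_0$ in which every $(\epsilon,\delta)$-sound learner says $\perp$ with probability at least $5/6-2\delta$ at each of the first $L$ timesteps.*

*Proof* At each step the environment draws $\omega$ from the current posterior of $\sigma$ and presents $x(\omega,\mu)$.

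Fix $t\le L$. Consider a second environment that draws $\sigma$ uniformly and uses the target $\theta_\sigma$. It behaves like the first until time $t$, when it presents $x(\sigma,\mu)$. Given the earlier transcript, $\sigma$ has the posterior law. By Lemma 4, the transcripts through the $t$th answer thus have the same law in both environments.

A prediction at distance at least $\epsilon$ from $\theta_0\cdot x_t$ is wrong in the first environment, so it has probability at most $\delta$. By (3), any other prediction is wrong in the second environment unless $\|\mu\|^2>d/4$. It therefore has probability at most $\delta+1/6$. □

This bound is tight up to logarithms. Let $\Lambda=I+\sum xx^{\mathsf T}$, with the sum over labeled inputs, and let $\hat\theta$ be the corresponding ridge estimate. Theorem 2 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta$ and at all times,

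$$\|\hat\theta-\theta^*\|_\Lambda\le1+\sqrt{\ln\det\Lambda+2\ln(1/\delta)} .$$

Abstain whenever this radius times $\|x\|_{\Lambda^{-1}}$ is at least $\epsilon$. The determinant argument in Appendix D then gives $\tilde O(n^2/\epsilon^2)$ abstentions. Ridge regression with no prior is thus nearly optimal at *every* target.

### 6.2 Exploration with a perfect simulator

In RL, the observation is the next state, and it determines the next input. The dynamics of a fixed Markov decision process (MDP) can therefore act as the thermostat.

Take $\theta_0=0$ and any discount factor $\gamma<1$. For $\|\theta\|\le1$, define a finite MDP $M_\theta$ as follows. A state consists of a vector $\omega\in\{-1,1\}^d$ and a list of at most $L$ labeled examples. The list is initially empty, and it determines $\mu$. There are two actions.

- `pass` pays $(1+\epsilon)/2$.
- `play` draws a sign $z$ with mean $\theta\cdot x(\omega,\mu)$ and pays $(1+z)/2$. The example is appended to the list if there is room.

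After either action, $\omega$ is redrawn uniformly. Transition probabilities and mean rewards are known affine functions of $\theta$, as in a linear mixture MDP (Ayoub et al. 2020).

**Theorem 3** *Suppose that in every $M_\theta$, with probability at least $1-\delta$, an agent's policy is $\epsilon/4$-optimal at all but finitely many timesteps. Then in $M_0$, with probability at least $5/6-\delta$, it takes at least $L=\Omega(n^2/\epsilon^2)$ actions that are $\epsilon/2$-suboptimal.*

The proof is in Appendix C. The hypothesis is weaker than PAC-MDP, and the agent may be given an exact description of $M_0$. For a deterministic agent, each of these actions counts toward its sample complexity of exploration.

By comparison, `KWIK-Rmax` (Li et al. 2011, Theorem 3) with the ridge learner has sample complexity $\tilde O(n^2)$ for fixed $\epsilon,\delta,\gamma$. A perfect but untrusted simulator does not improve this dependence on $n$.

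### 6.3 Associative bandits

Add a coordinate $e_0$ to the construction with $\theta_0=0$, and add $e_0/2$ to all its parameters. In each of $T$ rounds, offer a safe arm $2\epsilon e_0$ together with all the arms $x(\omega,\mu)$. Here $\mu$ is computed from past plays of the latter arms. Let $R_0$ be an algorithm's expected regret at $e_0/2$, and let $R_1$ be its largest expected regret over the unit ball.

**Corollary 2** *If $T\ge2L$, then $R_0\ge\epsilon L/6$ or $R_1\ge\epsilon T/3$.*

*Proof* At $e_0/2$, each arm other than the safe one costs $\epsilon$. If $R_0<\epsilon L/6$, then with probability at least $5/6$ these arms are played fewer than $L$ times. By Lemma 4, the same holds under the mixture. With probability at least $2/3$ it holds together with $\|\mu\|^2\le d/4$ throughout. On that event the safe arm is played at least $T/2$ times, and each play costs at least $\epsilon$ by (3). □

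Take $\epsilon=4Kd/\sqrt T$, with $K\ge1$ and $T$ large. An algorithm with worst-case regret at most $Kd\sqrt T$ then has regret $\Omega(d\sqrt T/K)$ at a fixed parameter with one nonzero entry. With adaptive action sets, a minimax-optimal algorithm cannot guarantee a better rate from a correct warm start or from unknown sparsity.

## 7 Some settings in which priors help

### 7.1 Oblivious environments

An environment is *oblivious* if its input sequence is fixed in advance. For runs of length $T$, Cesa-Bianchi et al. (2009) obtain a bound nearly linear in $n$, with a logarithmic dependence on $T$. For unbounded runs this gain is lost, but a prior recovers part of it.

Let $\pi$ be a prior with countable support in the unit ball. Put $\rho=c\epsilon/\sqrt{n\ln(2n/(\epsilon\delta))}$ for a small absolute constant $c$, and define

$$k(\theta^*)=\inf\{\ln(1/\pi(\theta)):\ \|\theta-\theta^*\|\le\rho\}.$$

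**Theorem 4** *For noisy linear regression in oblivious environments, there is a learner that, with probability at least $1-\delta$, makes only $\epsilon$-accurate predictions and says $\perp$ at most*

$$\tilde O\!\left(\frac{n\big(\sqrt n+\min\{k(\theta^*),n\}\big)}{\epsilon^2}\right)$$

*times. For $\epsilon\le1/24$ and $\delta\le1/5$, any bound that holds for all targets in these environments exceeds $L=\Omega(n^2/\epsilon^2)$.*

For example, a suitable prior gives $\tilde O(n(\sqrt n+s)/\epsilon^2)$ on every $s$-sparse target, while accuracy is kept on dense targets. The algorithm bounds the distance from a candidate to the truth by correlating pairs of residuals, as in Sect. 2. Details are in Appendix D.

### 7.2 Input sets that are not convex

Every class on a finite input set is linear once the inputs are identified with basis vectors. The next result therefore shows that Theorem 1 needs an assumption on the input set.

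**Theorem 5** *Let $\epsilon=1/5$ and $\delta=1/20$. For every large $k$ there is a class on a finite input set such that, in adaptive environments, $N_h(\epsilon,\delta)=O(k\ln k)$ for every $h$, whereas $B(\epsilon,\delta)=\Omega(k^2)$.*

Each hypothesis in this class carries a faint signature that the environment cannot cancel. Recognizing a given signature is much easier than decoding an unknown one. The proof is in Appendix E.

## 8 Conclusion and future work

For linear functions on symmetric convex input sets, the cost of KWIK learning is set by the hypotheses that the learner must be safe against. What it believes, and whether it is right, hardly matter. This answers the question of Li et al. (2011) negatively for their linear regression problem and for all its constrained variants. The answer becomes positive for oblivious environments and for certain restricted input sets.

We leave four questions open. First, Algorithm 1 is not computationally efficient, and passing forecast tests can be intractable (Fortnow and Vohra 2009). A prior might save computation even where it cannot save observations. Second, we do not know whether the logarithmic factors in Theorem 1 are necessary. Third, we have not shown that the exponent $3/2$ in Theorem 4 is optimal. Finally, our outputs are scalar. Identity testing shows that priors help when the output is a distribution on many outcomes, and the largest possible saving in that case remains to be determined.

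## Appendix A: Proof of Lemma 1

The real environment and Algorithm 1 together form an environment for the advised learner. All predictions are therefore accurate with probability at least $1-\delta_1$.

Initially $\Phi\le\delta_2$, and $\Phi=1$ once there have been $N+1$ abstentions. We also have $F(p,p)\le\Phi(s)$. Indeed, an honest environment can present the current input with forecast $p$ and then continue nearly optimally.

Let $b(p)$ be the probability that the learner abstains on forecast $p$. Since $\Phi\in[0,1]$ and the observation matters only after an abstention, $|D(p)|\le b(p)$.

Let $m=h^*(x)$. In the first two cases of Algorithm 1, the last term of (1) is nonpositive. In the third, let $\lambda$ be the probability of choosing $p$, so that $\lambda D(p)+(1-\lambda)D(p')=0$. The expectation of that term is

$$\lambda(m-p)D(p)+(1-\lambda)(m-p')D(p')=\lambda D(p)(p'-p)\le\eta\lambda b(p).$$

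This is at most $\eta$ times the probability of an abstention at the current step. Hence $\Phi$ minus $\eta$ times the number of abstentions is a supermartingale. Stop it at abstention $N+1$, which makes it bounded. That abstention then occurs with probability at most $\delta_2+\eta(N+1)=\delta_2+\delta_3$. □

## Appendix B: Analysis of Algorithm 2

We use the Azuma–Hoeffding inequality in the following form. An average of $M$ martingale differences, each confined to a predictable interval of length 2, exceeds $s$ in absolute value with probability at most $2e^{-Ms^2/2}$. For $s=\tau/2$ this is at most $\delta/J$. A pool that never fills is padded with zeros when we apply the inequality.

### B.1 Proof of Lemma 2

In an honest environment, a label passed to $\mathbf A$ has conditional mean

$$h_0(\tilde x)+(p-p)/10=h_0(\tilde x).$$

So $\mathbf A$ sees a legal run with target $h_0$. It exceeds $N$ abstentions with probability at most $\delta$.

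For a full pool, $\rho_j$ is the average of $|r|+\operatorname{sgn}(r)(z-p)$. The first term exceeds $2^j\tau$, and the second is a martingale difference. With probability at least $1-\delta$, every full pool therefore has

$$\rho_j\ge2^j\tau-\tau/2\ge2^{j-1}\tau .$$

Outside these two failure events the algorithm never gives up. It abstains at most $JM$ times for the pools and at most $N$ times for $\mathbf A$. □

### B.2 Proof of Lemma 3

Fix a target $h^*\in\mathcal H$ and an environment, and write $g=h^*-h_0$.

*Step 1: the anchors are accurate.* By linearity, $\rho_j-g(\bar x_j)$ is the pool average of the martingale differences $\operatorname{sgn}(r)(z-h^*(x))$. Call an anchor *bad* if $|\rho_j-g(\bar x_j)|>\tau/2$. A bad anchor is formed with probability at most $\delta$. For the rest of the proof, halt the run as soon as one is formed.

*Step 2: the labels have almost the right mean.* At a step that presents $\tilde x$, a label for $\mathbf A$ would have conditional mean

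$$m=h_0(\tilde x)+\frac{h^*(x)-p}{10}=h_0(\tilde x)+\frac{g(x)-r}{10}.$$

If $|r|\le\tau$, then $m-h^*(\tilde x)=-r/10$. Otherwise,

$$m-h^*(\tilde x)=\frac{r}{10\rho_j}\big(g(\bar x_j)-\rho_j\big).$$

In both cases,

$$|m-h^*(\tilde x)|\le\tau/5. \tag{4}$$

When $\mathbf A$ predicts $\hat y$, the error of Algorithm 2 is exactly $10|\hat y-m|$. If $|\hat y-h^*(\tilde x)|<\epsilon$, this is less than $10\epsilon+2\tau\le12\epsilon$.

*Step 3: the checker cannot notice the difference.* Let $P$ be the law of the first $T$ steps of the halted run. Whenever $\mathbf A$ receives a label $y$, we may generate $y$ first, with mean $m$, and then generate $z$ from its conditional law given $y$.

Define $P'$ by changing only the mean of $y$, from $m$ to $h^*(\tilde x)$. Under $P'$, the checker sees a legal run with target $h^*$, and all other variables are internal to its environment. Let $E$ be the event that some prediction of $\mathbf A$ has $|\hat y-h^*(\tilde x)|\ge\epsilon$. Soundness of $\mathbf A$ gives $P'(E)\le\delta$.

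The likelihood ratio $W=dP/dP'$ has at most $N$ nontrivial factors. By (4) and $|h^*(\tilde x)|\le1/2$, each has conditional second moment under $P'$ equal to

$$1+\frac{(m-h^*(\tilde x))^2}{1-h^*(\tilde x)^2}\le1+\frac{\tau^2}{18}.$$

Since $N\tau^2\le1$, we get $\mathbf E_{P'}W^2\le2$. The Cauchy–Schwarz inequality gives

$$P(E)=\mathbf E_{P'}[W\mathbf 1_E]\le\sqrt{2\delta}.$$

Let $T\to\infty$ and add the failure probability from Step 1. □

## Appendix C: Proofs for the case studies

### C.1 Proof of Lemma 4

Under the mixture, choices of inputs and answers carry no information about $\sigma$ beyond the past. Thus $\mu$ is the conditional mean of $\sigma$ given the whole transcript. If $\nu=\mu$, then (2) shows that the next observation has conditional mean $\theta_0\cdot x$. The law of a sign is determined by its mean, so part 1 follows by induction.

For part 2 we bound information one coordinate at a time, as in lower bounds for adaptive sensing (Arias-Castro et al. 2013). Fix $i$, and condition on the other coordinates $\sigma_{-i}$ and on the past. By (2), the mean of the next observation has variance at most $(a/(3d))^2$, and it lies in $[-1/2,1/2]$.

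The relative entropy between signs with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. Each observation therefore carries at most $4a^2/(27d^2)$ nats about $\sigma_i$. The coordinates are independent under the prior, and $L\le d^2/(8a^2)$. The chain rule gives

$$I(\sigma_i;\text{transcript})\le I(\sigma_i;\text{transcript}\mid\sigma_{-i})\le\frac{4a^2L}{27d^2}\le\frac1{54}.$$

By Pinsker's inequality, $\mathbf E\mu_i^2\le2I(\sigma_i;\text{transcript})\le1/27$. Finally, $\|\mu\|^2$ is a bounded submartingale. By Doob's inequality it ever exceeds $d/4$ with probability at most $4/27<1/6$. □

### C.2 Proof of Theorem 3

In $M_0$, always passing is optimal, and each play loses $\epsilon/2$. Let $E$ be the event that the agent plays fewer than $L$ times in its whole run. By Lemma 4, $E$ has the same probability in $M_0$ as in the uniform mixture of the $M_{\theta_\sigma}$.

Fix $\sigma$ and work in $M_{\theta_\sigma}$. Let $q_t$ be the conditional probability that the agent plays at time $t$ or later. For fixed $s\le t$, $q_t$ is at most the conditional probability of a play at time $s$ or later. By Lévy's zero–one law, $q_t\to0$ almost surely on $E$. On $E$, the value of the agent's policy therefore converges to

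$$v=\frac{1+\epsilon}{2(1-\gamma)},$$

the value of passing forever.

Suppose also that the final $\mu$ has $\|\mu\|^2\le d/4$. States with $\omega=\sigma$ occur infinitely often, almost surely. By (3), playing once in such a state and then passing forever has value at least $v+\epsilon/2$. So the agent's policy fails to be $\epsilon/4$-optimal infinitely often.

That event has probability at most $\delta$. Averaging over $\sigma$ and using Lemma 4 gives $\Pr(E)\le\delta+1/6$. □

## Appendix D: Proof of Theorem 4

*The algorithm.* Replace $\pi$ by its average with the uniform distribution on a $\rho$-net of the unit ball of size at most $(3/\rho)^n$. Every target then has a candidate within distance $\rho$ for which

$$\ln(1/\pi(\theta))\le1+\min\{k(\theta^*),\,n\ln(3/\rho)\}.$$

The algorithm runs in stages $\beta=16,32,64,\ldots$, and each stage starts with no data. Let the rows of $X$ be the labeled inputs of the current stage, and let $z$ be their labels. Put

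$$\Lambda=4I+X^{\mathsf T}X,\qquad P=X\Lambda^{-1}X^{\mathsf T},$$

and let $P^\circ$ be $P$ with its diagonal set to zero.

The learner abstains on $x$ exactly when $3\beta\,x^{\mathsf T}\Lambda^{-1}x\ge\epsilon^2$. Each abstention multiplies $\det\Lambda$ by at least $1+\epsilon^2/(3\beta)$. After $t$ abstentions, $\det(\Lambda/4)\le(1+t/(4n))^n$. A stage therefore has at most

$$N_\beta=O\big(n\beta\epsilon^{-2}\ln(\beta/\epsilon)\big)$$

abstentions. With $\ell=\ln(4\beta(N_\beta+1)/\delta)$ and a large absolute constant $C$, define

$$S(\theta)=(z-X\theta)^{\mathsf T}P^\circ(z-X\theta),\qquad w(\theta)=C\Big(\sqrt{n\ell}+\ell+\ln\frac1{\pi(\theta)}\Big).$$

Before each input, the learner selects a candidate with $S(\theta)+w(\theta)\le\beta$. If there is none, it moves to the next stage. When it does not abstain, it predicts $\theta\cdot x$.

*Concentration.* Given the starting time of a stage, the sequence of rows that it would collect is deterministic. For each prefix of this sequence, $\xi=z-X\theta^*$ has independent centered coordinates. Writing $m=X(\theta^*-\theta)$, we have

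$$S(\theta)=m^{\mathsf T}P^\circ m+2m^{\mathsf T}P^\circ\xi+\xi^{\mathsf T}P^\circ\xi .$$

The matrix $P$ satisfies $0\preceq P\preceq I$. It has rank at most $n$ and diagonal entries at most $1/4$. Hence $\|P^\circ\|\le1$ and $\|P^\circ\|_F^2\le n$. We bound the three terms in turn.

1. Apply $\lambda^2/(\lambda+4)\ge\lambda-4$ to the eigenvalues of $X^{\mathsf T}X$, and use $\|\theta^*-\theta\|\le2$. This gives
$$\tfrac34\|m\|^2-16\le m^{\mathsf T}P^\circ m\le\|m\|^2 .$$
2. Let $\ell'=\ell+\ln(1/\pi(\theta))$. By Hoeffding's inequality, except with probability $2\pi(\theta)e^{-\ell}$,
$$|2m^{\mathsf T}P^\circ\xi|\le2\|m\|\sqrt{2\ell'}\le\tfrac14\|m\|^2+8\ell' .$$
3. For independent centered variables bounded by 2 and a matrix with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin 2013) gives, except with probability $2e^{-\ell}$,
$$|\xi^{\mathsf T}P^\circ\xi|=O\big(\|P^\circ\|_F\sqrt\ell+\|P^\circ\|\,\ell\big).$$

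A union bound over candidates, prefixes and stages costs at most $\sum_\beta\delta/\beta\le\delta$. Outside this event we always have

$$\tfrac12\|m\|^2-w(\theta)\le S(\theta)\le\tfrac54\|m\|^2+w(\theta). \tag{5}$$

*Accuracy and abstentions.* By (5), a selected candidate has $\|\theta^*-\theta\|_\Lambda^2\le2\beta+16\le3\beta$. Every prediction is then $\epsilon$-accurate by the Cauchy–Schwarz inequality.

The candidate within $\rho$ of the target has $\|m\|^2\le N_\beta\rho^2$. Let $\beta$ be the first stage in which this candidate satisfies $4w(\theta)\le\beta$. Then

$$\beta=\tilde O\big(\sqrt n+\min\{k(\theta^*),n\}\big),$$

and $N_\beta\rho^2\le\beta/4$ if $c$ is small enough. By (5), the candidate remains eligible throughout this stage, so no later stage is reached. Summing $N_\beta$ over the stages gives the upper bound.

*Lower bound without a prior.* Use the mixture of Sect. 6.1 with $\theta_0=0$, and cycle forever through the inputs $x(\omega,0)$. Their target values are $4\epsilon(\sigma\cdot\omega)/d$.

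Suppose a learner has bound $L$, and halt it if it requests observation $L+1$. With probability at least $1-\delta$, it completes a cycle without abstaining and all its predictions are accurate. Let $\hat\omega$ maximize its prediction in the first cycle without an abstention, or be arbitrary if there is none. On the successful event, $\sigma\cdot\hat\omega>d/2$. Hence

$$\mathbf E[\sigma\cdot\hat\omega]/d\ge\tfrac12-\tfrac32\delta\ge\tfrac15 .$$

But Lemma 4 gives $\mathbf E[\sigma\cdot\hat\omega]/d=\mathbf E[\mu\cdot\hat\omega]/d\le27^{-1/2}<1/5$, a contradiction. □

## Appendix E: Proof of Theorem 5

*The class.* Let $K=2^k$, $\tau=k^{-1/2}$, $m=18k$ and $t=Ck$, where $C\ge18$ is a large integer constant. Choose a $K\times K$ sign matrix $(c_{ij})$ with the following property. For each row and each set of $t$ columns, fewer than $m$ other rows agree with it on at least $3/4$ of those columns. By Hoeffding's inequality and a union bound, a random matrix fails with probability at most $K^{1+t+m}e^{-tm/8}<1$.

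On $\mathcal X=\{1,\ldots,K\}$, define $h_i(i)=1/2$ and $h_i(j)=\tau c_{ij}$ for $j\ne i$.

*Checking $h_{i_0}$.* To treat an input as a coin is to abstain on its first $O(\ln k)$ appearances and predict the average observation afterwards. The constant is chosen so that $t+m$ coins are all accurate with probability at least $1-\delta/2$.

Treat the first $t$ distinct inputs as coins. From their first observations compute $S=\sum_jc_{i_0j}z_j$. If $S<3\tau t/4$, abstain forever. Otherwise, list the at most $m$ rows that agree with row $i_0$ on at least $3/4$ of these columns. Treat their indices as coins too, and predict 0 on all remaining inputs.

For large $C$, the Azuma–Hoeffding inequality puts $S$ within $\tau t/16$ of $\sum_jc_{i_0j}h^*(j)$ with probability at least $1-\delta/2$. For target $h_i$, this sum is within 1 of $\tau\sum_jc_{i_0j}c_{ij}$. On this event, $h_{i_0}$ passes the test, and any target that passes is on the list. Inputs outside the list then have value $\pm\tau$, so predicting 0 is accurate. The checker is sound, and it abstains $O(k\ln k)$ times on $h_{i_0}$.

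*Learning.* Draw the target index $i$ uniformly. For $T=\lfloor k^2/4\rfloor$ steps, present a fresh sample from the posterior of $i$. Call a step a *hit* if the input equals $i$.

Let $W_j=\prod(1+z\,h_j(x))$, with the product over labeled examples, and let $\bar W$ be the average of the $W_j$. The posterior mass of $i$ is $W_i/(K\bar W)$, which is at most its own square root. Since $\bar W$ is the likelihood ratio against fair signs, $\mathbf E[1/\bar W]\le1$. Also,

$$\mathbf E[W_i\,\mathbf 1\{\text{no hit yet}\}]\le(1+\tau^2)^T\le e^{k/4}.$$

By the Cauchy–Schwarz inequality, the first hit occurs at a given step with probability at most $(e^{k/4}/K)^{1/2}$. The probability of any hit is therefore $o(1)$.

Now fix a step and, as in Theorem 2, compare with the environment that presents $i$ at that step. The transcripts through that answer have the same law. In the first environment the correct value is $\pm\tau$ with probability $1-o(1)$. In the second it is $1/2$. These values differ by at least $2\epsilon$, so a sound learner abstains with probability at least $1-2\delta-o(1)$. Summing over steps gives $B\ge(1-3\delta-o(1))T=\Omega(k^2)$. □
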